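# The Onset of Empirical Echo Chambers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model retrained on people who react to it may end up in an *empirical echo chamber*: its sample confirms it while the population refutes it. Rodemann et al. (2026) identified this as the worst case of performative learning, by letting sample and population react in opposite ways. Can it happen when everybody follows the same response rule and sees the same models? If so, how long does it take? We show that it can. With $n$ sampled units, $k$ parameters and response sensitivity $\varepsilon>1$, the shortest possible time is $\Theta(\sqrt{n/k})$ rounds. More precisely, if the sample risk vanishes after $T$ rounds, the population risk is asymptotically at most $1-\varepsilon^{-kT^2/(2n)}$, and retraining with a smooth, strongly convex loss can reach $1-4\varepsilon^{-kT^2/(2n)}$. For fixed $k$, the time is nearly linear in $n$ at $\varepsilon=1$ and infinite for $\varepsilon<1$. We also determine the price of changing the sample when $\varepsilon>1$. If $m$ units change per round, performativity adds at most $T\sqrt{km}/n+kT^2/n$ to the generalization gap, up to logarithms, and both terms are necessary. Almost the whole population can turn against a model while only $O(\log n)$ sampled units ever change.

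## 1 Introduction

Predictions that are acted upon alter the data on which the next model is trained (Perdomo et al., 2020), and people carry these alterations from round to round (Brown et al., 2022). Rodemann et al. (2026) asked what this does to generalization when a learner draws a sample once and keeps retraining on it. Two messages emerge from their upper bounds.

The first is a *change–learn trade-off*. If $m$ of the $n$ sampled units change in each of $T$ rounds, their bounds contain a term of order

$$\Big(\frac mn\Big)^{1/p}\sum_{j<T}\big[\varepsilon(1+L_a)\big]^j. \tag{1}$$

Here $\varepsilon$ is the sensitivity of the transition map in the Wasserstein distance $W_p$, and $L_a$ is the Lipschitz constant of the risk minimizer. The second is the *empirical echo chamber*, in which the sample moves toward the predictions and the population moves away from them.

Both messages come from letting sample and population move freely within Wasserstein balls. Yet sampled units are random members of the population, and they need not know that they were sampled. Suppose everyone follows one response rule. Then, for every *fixed* sequence of models, the sample remains an i.i.d. draw from the current population, however much it changes. It can be set apart only by the information about it that the deployed models leak. We determine how fast this leakage can turn into generalization error.

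### 1.1 Summary of Contributions

We prove a generalization bound for arbitrary learners and Markov responses (Theorem 3.4). It grows at most linearly in $T$, up to logarithms, and does not involve $L_a$. We then show that repeated empirical risk minimization can build an echo chamber about as soon as this bound permits (Theorems 3.5 and 4.1). Table 1 summarizes the three regimes. Finally, we prove an observable bound in terms of the number of changes, and a lower bound that matches its performative terms up to logarithms (Theorems 3.6 and 3.7). All our lower bounds satisfy the sensitivity, strong convexity and smoothness conditions of Rodemann et al.

**Table 1.** Rounds needed for a $\rho$-echo chamber (Definition 2.2), for fixed $\rho$, large $n$ and $k=o(n/\log^2 n)$.

| Sensitivity | Echo chamber time | Theorems |
|---|---|---|
| $\varepsilon<1$ | infinite | 3.4 |
| $\varepsilon=1$ | between $\Omega(n/(k\log n))$ and $O(n)$ | 3.4, 4.1 |
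| $\varepsilon>1$ | $\Theta(\sqrt{n/k})$, with constant $\sim\sqrt{2\log(1/\rho)/\log\varepsilon}$ as $\rho\to0$ | 3.4, 3.5 |

### 1.2 Running Example

We adapt the job center example of Rodemann et al. An employment agency deploys a profiling model nationwide, but observes outcomes only on a random panel of $n$ job seekers. Each month it refits the model on the panel. Everybody's situation evolves in response to the current model, and panel members receive no special treatment. For how many months can the agency trust the error it measures on the panel? Is it safe as long as few panel members react?

## 2 Generalization Under a Common Response Rule

States lie in a compact set $\mathcal Z\subset\mathbb R^\nu$. Parameters lie in a compact convex subset $\Theta$ of the unit ball of $\mathbb R^k$. Norms are Euclidean, logarithms are natural, and $n\ge2$. A *system* consists of an initial population $d_0$, a loss $\ell(z,\theta)$ and a Markov kernel $K$. A unit in state $z$ that is exposed to $\theta$ moves to a state drawn from $K(z,\theta)$. Write

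$$\mathrm{Tr}(d,\theta)=\int K(z,\theta)\,d(\mathrm dz),\qquad \mathscr R(d,\theta)=\mathbb E_{Z\sim d}\,\ell(Z,\theta).$$

**Definition 2.1 (Retraining on a Sample Drawn Once).** Let $Z_{1,0},\dots,Z_{n,0}$ be i.i.d. from $d_0$. In round $t\geq 1$, a *learner* chooses $\theta_t$ from the history of the sample, possibly at random. Conditionally on the past, the states $Z_{i,t}\sim K(Z_{i,t-1},\theta_t)$ are then drawn independently. Their empirical distribution is $\widehat d_t$. The population becomes $d_t=\mathrm{Tr}(d_{t-1},\theta_t)$. *Repeated empirical risk minimization* (RERM) is the learner $\theta_t=\arg\min_\theta\mathscr R(\widehat d_{t-1},\theta)$.

For deterministic responses we have $\widehat d_t=\mathrm{Tr}(\widehat d_{t-1},\theta_t)$, which is the sample recursion of Rodemann et al. We study

$$\widehat R_T=\mathscr R(\widehat d_T,\theta_T),\qquad R_T=\mathscr R(d_T,\theta_T),\qquad \Gamma_T=\sup_{\theta\in\Theta}\big|\mathscr R(d_T,\theta)-\mathscr R(\widehat d_T,\theta)\big|.$$

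The uniform gap $\Gamma_T$ bounds $|R_T-\widehat R_T|$. Moreover, a model refitted on $\widehat d_T$ has excess risk at most $2\Gamma_T$ on $d_T$.

### 2.1 On the Meaning of an Echo Chamber

**Definition 2.2 (Echo Chamber).** Let the loss take values in $[0,1]$ and let $0<\rho<1/2$. There is a *$\rho$-echo chamber* at time $T$ if $\widehat R_T\le\rho$ and $R_T\ge1-\rho$. The *echo chamber time* of a class of systems is the least $T$ at which RERM has one with probability at least $1/2$, for some system in the class.

It matters that responses are individual, because a general transition map can detect that it is acting on a finite sample. To see this, take states $(u,w)\in[0,1]^2$, initially with $u$ uniform and $w=0$. Fix $1<\lambda<\varepsilon$, and let $\mathrm{Tr}$ replace $w$ by

$$\min\{1,\ \lambda w+(\varepsilon-\lambda)W_1(d^u,\mathrm{Unif})\},$$

where $d^u$ is the $u$-marginal of $d$. This map is $\varepsilon$-sensitive and fixes the population. Every sample has $W_1(d^u,\mathrm{Unif})\ge1/(4n)$, so it reaches $w=1$ in $O(\log n)$ rounds, whatever the learner does. Definition 2.1 excludes such effects and leaves three questions.

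**(RQ1)** For how many rounds does the sample stay representative, whatever the learner does?

**(RQ2)** Can ordinary retraining build an echo chamber once this guarantee expires?

**(RQ3)** How does the gap depend on the number of sampled units that change?

## 3 Sharp Generalization Bounds

The upper bounds use two conditions.

**Condition 3.1.** $W_1(K(z,\theta),K(z',\theta'))\le\varepsilon\|z-z'\|+\varepsilon\|\theta-\theta'\|$ for all $z,z',\theta,\theta'$.

**Condition 3.2.** The loss takes values in $[0,1]$ and is $L$-Lipschitz in each argument, with $L\ge1$.

Condition 3.1 follows from the usual joint sensitivity of $\mathrm{Tr}$, applied to point masses. The systems in our lower bounds also satisfy the next condition.

**Condition 3.3.** The loss is $\gamma$-strongly convex in $\theta$, and $\nabla_\theta\ell$ is $\kappa$-Lipschitz in each argument. For every $p\geq1$,
$$W_p(\mathrm{Tr}(d,\theta),\mathrm{Tr}(d',\theta'))\le\varepsilon W_p(d,d')+\varepsilon\|\theta-\theta'\|.$$

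A system satisfying all three conditions is *regular*. Table 1 refers to regular systems whose constants $L,\kappa,1/\gamma$ are bounded by a sufficiently large number depending only on $\varepsilon$ and $\rho$. All proofs are in Appendix A.

### 3.1 RQ1: How Long the Sample Stays Representative

Let $\mathrm{kl}(x\|y)$ be the relative entropy between Bernoulli laws with means $x$ and $y$. For $\delta\in(0,1)$ put

$$\Lambda_T=\log\frac4\delta+k\sum_{j=0}^{T}\log\Big(1+\frac{8Ln(j+1)^2\varepsilon^j}{\delta}\Big).$$

**Theorem 3.4 (Generalization Gap, RQ1).** *Assume Conditions 3.1 and 3.2, and fix any learner and any $T$. With probability at least $1-\delta$, for every $\theta$ there are $\widehat r,r\in[0,1]$, within $1/n$ of $\mathscr R(\widehat d_T,\theta)$ and $\mathscr R(d_T,\theta)$ respectively, such that $\mathrm{kl}(\widehat r\|r)\le\Lambda_T/n$. In particular,*

$$\Gamma_T\le\sqrt{\frac{\Lambda_T}{2n}}+\frac2n .$$

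Summing the series gives, with implied constants depending only on $\varepsilon$,

$$\Lambda_T\le\begin{cases}O\big(k\log^2(2Ln/\delta)\big), & \varepsilon<1,\\ O\big(kT\log(2LnT/\delta)\big), & \varepsilon=1,\\ \tfrac12kT^2\log\varepsilon+O\big(kT\log(2LnT/\delta)\big), & \varepsilon>1.\end{cases} \tag{2}$$

The threshold is thus $\varepsilon=1$, whereas in (1) it is $\varepsilon(1+L_a)=1$. For $\varepsilon<1$ the bound is independent of $T$, even if retraining never converges. It never involves the state dimension $\nu$, and it remains informative when every unit changes in every round.

The theorem also covers the gap in Theorem 3.13 of Rodemann et al., where the initial sample and population react once to the final model. For deterministic individual responses, that model is a function of the initial sample. Our case $T=1$ then gives $\widetilde O(\sqrt{k/n})$, with no term like (1).

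### 3.2 RQ2: The Onset of an Echo Chamber

The quadratic term in (2) is attained, including its constant.

**Theorem 3.5 (Onset of Echo Chambers, RQ2).** *Fix $\varepsilon>1$ and $\beta>0$. Let $n\to\infty$, with $k$ and $T$ such that*

$$\frac{kT^2\log\varepsilon}{2n}\to\beta\qquad\text{and}\qquad\frac{T}{\log n}\to\infty .$$

***I)** For every $0<\rho<e^{-\beta}$ there is $\rho'>0$ such that $\Pr(\widehat R_T\le\rho',\ R_T\ge1-\rho)\to0$. This holds for all learners and all systems satisfying Conditions 3.1 and 3.2 with a fixed $L$.*

***II)** For every $\rho\in(4e^{-\beta},1)$ there are regular systems in which RERM satisfies*

$$\widehat R_T\le 7/n\qquad\text{and}\qquad R_T\ge1-\rho$$

*with probability tending to one. On the same event, at most $3\log n$ sampled units ever change, while a share of at least $1-\rho$ of the population changes in round $T$. These systems have deterministic responses, $\nu=2$, $\gamma=1$, and constants $L,\kappa$ depending only on $\varepsilon$.*

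Write the $\rho$-echo chamber time as $\sqrt{2n\beta^*/(k\log\varepsilon)}$. For $k=o(n/\log^2n)$, Theorem 3.4 and Part II give

$$\mathrm{kl}(\rho\|1-\rho)-o(1)\le\beta^*\le\log(4/\rho)+o(1).$$

Both bounds are asymptotic to $\log(1/\rho)$ as $\rho\to0$. This is the last row of Table 1.

**Structural insight:** A unit can magnify a detail of $\theta_t$ by a factor of about $\varepsilon^{T-t}$ before time $T$. Each coordinate of $\theta_t$ can therefore deliver about $(T-t)\log\varepsilon$ nats, and all deployments together deliver $\frac12kT^2\log\varepsilon$. An echo chamber is an approximate membership test: it accepts the $n$ sampled units and only a share $\rho$ of the population. Describing such a test takes about $n\log(1/\rho)$ nats. Part II shows that risk minimization can supply this description.

### 3.3 RQ3: The Change–Learn Trade-off

Let $m=\frac1T\,\#\{(i,t):1\le t\le T,\ Z_{i,t}\ne Z_{i,t-1}\}$ be the observed average number of sampled units that change per round. We count units, as in the wording of Lemma 3.5 of Rodemann et al. Their formal definition uses total variation between consecutive empirical distributions, and so ignores units that swap states.

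**Theorem 3.6 (Change–Learn Upper Bound, RQ3).** *Assume Conditions 3.1 and 3.2, and let $B=16\nu LnT(1+\varepsilon)/\delta$. There is an absolute constant $C$ such that, for any learner, with probability at least $1-\delta$,*

$$\Gamma_T\le C\left(\sqrt{\frac{k\log B}{n}}+\log(2T)\,\frac{T\sqrt{km\log B}}{n}+\frac{kT^2\log B}{n}\right).$$

The first term is the ordinary sampling term. The second shows that changing $m$ units costs about $\sqrt{km}/n$ per round. For $m\gg k$, this is far below the share $m/n$ of the sample that was altered.

The proof chains over the number of times a unit moves. A unit that moves $r$ times can use only $\widetilde O(r)$ digits of each parameter, and at most $mT/r$ sampled units move that often. The product of these two quantities does not depend on $r$.

**Theorem 3.7 (Change–Learn Lower Bound, RQ3).** *Fix $\varepsilon>1$. There are $c,C>0$ with the following property. Let $n\ge C$, $k\geq1$, $C\log n\le T\le n$ and $6\log n\le m_0\le n$. Then there is a regular system, with constants as in Theorem 3.5, in which with probability at least $0.9$ under RERM at most $m_0$ sampled units ever change and*

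$$R_T-\widehat R_T\ge c\min\Big\{1,\ \frac{T\sqrt{km_0}}{n\sqrt{\log n}}+\frac{kT^2}{n\log n}\Big\}.$$

On this event $m\le m_0$. Hence both performative terms in Theorem 3.6 are sharp up to logarithms. Taking $m_0=n$ shows the same for the rate $T\sqrt{k/n}$ in Theorem 3.4.

**Key takeaways:** If $\varepsilon>1$, the agency in our example can trust its panel for about $\sqrt{n/k}$ months. During this period, fewer changes give a smaller gap. Afterwards, a quiet panel certifies nothing. In particular, the Wald estimate of the population's response rate (Rodemann et al., Lemma 3.9) does not extend to populations that have seen a long sequence of sample-trained models. In the last round of Theorem 3.5, the observed rate tends to zero while the true rate is at least $1-\rho$.

## 4 Illustration on a Simple Scoring System

At $\varepsilon=1$, one elementary system builds echo chambers for all sample sizes. Fix $c\in(0,1/4]$ and $\Theta=[-1,1]$. A unit has a score $w\in[0,1]$, initially $0$, and an outcome $x\in\{-1,1\}$, initially a fair coin. After seeing $\theta$, it updates

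$$w\leftarrow\mathrm{clip}_{[0,1]}\big(w+c\,\theta x-c\,\theta^2/2\big)$$

and tosses a new fair coin. Thus agreement with the forecast raises the score. The loss is

$$\ell((w,x),\theta)=(1-c)(1-w)+\tfrac c4(\theta-x)^2,$$

so RERM simply publishes the sample mean of the outcomes.

**Theorem 4.1 (Critical Sensitivity, RQ2).** *This system is regular with $\varepsilon=L=1$. For every $n$ and every $T\ge4n/c$, RERM satisfies $\mathbb E\widehat R_T\le5c$ and $\mathbb ER_T\ge1-2c$. Hence there is a $\rho$-echo chamber at time $T$ with probability at least $1-7c/\rho$.*

Each sampled unit contributes $1/n$ of the forecast, so it agrees with the forecast slightly more often than an outsider does. Its score drifts up by $c/(2n)$ per round, while the outsider's score drifts down at the same rate. The same rule is self-fulfilling in the sample and self-negating outside it.

## 5 Related Work, Limitations and Outlook

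**Related work:** The sample drawn once, the echo chamber and the change–learn trade-off are due to Rodemann et al. (2026), who prove upper bounds for general transition maps. Markov responses appear in Li and Wai (2022). Kirev et al. (2025) study learnability under a single performative shift. Gao et al. (2026) develop inference for a fixed number of rounds with fresh samples. Farina and Perdomo (2026) and Hardt (2026) study stability and convergence of retraining. We know of no earlier determination of the echo chamber time or of the rates in Theorems 3.6 and 3.7.

Technically, the closest work is in adaptive data analysis. The union bound behind Theorem 3.4 is a description-length argument (Dwork et al., 2015). Zrnic and Hardt (2019) model an analyst of static data as a dynamical system on a grid. They obtain a nearly horizon-free bound under contraction and the rate $\sqrt{kT/n}$ at its boundary, which parallel the first two cases of (2). Uniform convergence for Lipschitz dynamics driven by fixed random seeds goes back to Ng and Jordan (2000).

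Our constructions also borrow ideas. The cost $n\log(1/\rho)$ of approximate membership is classical (Bloom, 1970; Carter et al., 1978). Quadratic capacity from high-precision parameters is known for neural networks (Koiran and Sontag, 1997; Vardi et al., 2022). Here the parameters must instead be produced by strongly convex risk minimization on a reacting sample. The score in Section 4 is a running version of the membership tests of Homer et al. (2008) and Sankararaman et al. (2009). Lemma A.2 is a variant of known simultaneous couplings (Kleinberg and Tardos, 2002; Charikar, 2002; Indyk and Thaper, 2003; Li and Anantharam, 2019).

**Limitations:** Our upper bounds require that units interact only through the model, which excludes congestion effects. The systems in Theorems 3.5 and 3.7 are worst cases that depend on $n$, $T$ and $k$, although their regularity constants do not. They also use order $T$ digits of each parameter. This is unavoidable: if deployed models are rounded to $q$ bits per coordinate, there are only $2^{qkT}$ deployment sequences, and the union bound gives a gap of $\widetilde O(\sqrt{qkT/n})$. So for $\varepsilon>1$, rounding to $O(\log n)$ bits extends the worst-case life of a sample from $\sqrt{n/k}$ to nearly $n/k$ rounds.

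**Outlook:** We have not closed the factor $4$ in Theorem 3.5, the logarithmic factors between Theorems 3.6 and 3.7, or the factor $k\log n$ at $\varepsilon=1$.

## 6 Summary and Conclusion

Echo chambers do not require sampled units to behave differently from anyone else. They can arise because deployed models reveal who is in the sample. The sensitivity of individual responses determines whether this is impossible, takes about $n$ rounds, or takes about $\sqrt n$ rounds. In the last regime, performativity costs $T\sqrt{km}/n+kT^2/n$ up to logarithms, and only the first term can be reduced by changing fewer sampled units.

## A Proofs

For every $\eta>0$, the set $\Theta$ contains an $\eta$-net with at most $(1+2/\eta)^k$ points. For a fixed sequence $a\in\Theta^T$, let $d_T^a$ be the population after deploying $a_1,\dots,a_T$. Optimal couplings can be chosen measurably in their marginals (Villani, 2009, Corollary 5.22). Applying them round by round under Condition 3.1 gives

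$$W_1(d_T^a,d_T^{a'})\le\sum_{t=1}^T\varepsilon^{T+1-t}\|a_t-a'_t\|. \tag{3}$$

### A.1 Proof of Theorem 3.4

Let $\eta_j=\delta/(4Ln(j+1)^2\varepsilon^j)$, and let $\mathcal N_j$ be an $\eta_j$-net, for $0\le j\le T$. Round $\theta_t$ to $\bar\theta_t\in\mathcal N_{T+1-t}$. The rounded sequence lies in $\mathcal A=\mathcal N_T\times\dots\times\mathcal N_1$.

**1. A shadow sample.** Put $\bar Z_{i,0}=Z_{i,0}$. In round $t$, draw $(Z_{i,t},\bar Z_{i,t})$ from an optimal coupling of $K(Z_{i,t-1},\theta_t)$ and $K(\bar Z_{i,t-1},\bar\theta_t)$, independently over $i$ given the past. This leaves the law of the original process unchanged. By Condition 3.1,

$$\mathbb E\|Z_{i,T}-\bar Z_{i,T}\|\le\sum_{j=1}^T\varepsilon^j\eta_j\le\frac{\delta}{4Ln}.$$

By Markov's inequality, $\frac1n\sum_i\|Z_{i,T}-\bar Z_{i,T}\|\le1/(2Ln)$ with probability at least $1-\delta/2$. By (3), we always have $W_1(d_T,d_T^{\bar\theta})\le1/(4Ln)$.

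**2. Reduction to fixed sequences.** Fix $a\in\mathcal A$. Let $Z^a_{i,t}=\bar Z_{i,t}$ if $\bar\theta_s=a_s$ for all $s\le t$. Otherwise draw $Z^a_{i,t}\sim K(Z^a_{i,t-1},a_t)$ with fresh randomness.

Which case applies is determined before the responses of round $t$ are drawn. In both cases, given the whole past, the $Z^a_{i,t}$ are independent with laws $K(Z^a_{i,t-1},a_t)$. Hence $Z^a_{1,T},\dots,Z^a_{n,T}$ are i.i.d. with law $d_T^a$.

**3. Union bound.** The mean $\widehat r$ of $n$ i.i.d. variables in $[0,1]$ with expectation $r$ satisfies the Chernoff–Hoeffding bound $\Pr(\mathrm{kl}(\widehat r\|r)>x)\le2e^{-nx}$. Apply it with $x=\Lambda_T/n$ to $\ell(Z^a_{i,T},\theta')$, for all $a\in\mathcal A$ and $\theta'\in\mathcal N_0$. The total failure probability is at most $2|\mathcal A||\mathcal N_0|e^{-\Lambda_T}\le\delta/2$.

Given $\theta$, take $a=\bar\theta$ and $\theta'$ within $\eta_0$ of $\theta$. By Step 1, the resulting $\widehat r$ and $r$ are within $1/n$ of the two risks. Pinsker's inequality gives the bound on $\Gamma_T$. ∎

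### A.2 A Lemma for the Lower Bounds

Fix $\varepsilon>1$ and $2\le T\le n$. Define the *capacity* of round $t$ as

$$b_t=(T-t)\log\varepsilon-11\log n .$$

A *code* consists of at most $n^2$ *types*, with masses summing to $1-(\log n)/n$. Each type $u$ has

- a *slot* $(t_u,j_u)\in\{1,\dots,T\}\times\{1,\dots,k\}$ with $b_{t_u}\ge0$,
- a *message* $\phi(u)\in[0,1]$,
- an *acceptance set* $C_u\subset\mathbb R$.

The remaining mass $(\log n)/n$ consists of *clocks*. Given a sample, let $S_{t,j}$ be the sum of the messages of the sampled units with slot $(t,j)$, and write $S_u=S_{t_u,j_u}$. By Chernoff's bound, the sample contains between $1$ and $3\log n$ clocks with probability at least $1-2/n$.

**Lemma A.1 (Realizing a Code by Retraining).** *Let $n\ge n_0(\varepsilon)$. For every code there is a regular system with this initial population, deterministic responses, $\nu=2$, $\gamma=1$, and $L,\kappa$ depending only on $\varepsilon$. Whenever the sample contains a clock, the following holds under RERM for all units, sampled or not.*

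*(a) Clocks have final loss $\ell(Z_T,\theta_T)\le7/n$.*

*(b) If $S_u\in C_u$, units of type $u$ never change and have final loss at most $7/n$.*

*(c) If $\mathrm{dist}(S_u,C_u)\ge e^{-b_{t_u}}$, units of type $u$ change in round $T$ and have final loss at least $1-7/n$.*

*Proof.* The clocks will move the minimizer through a sequence of anchors. Near the anchor of round $t$, the minimizer displays the sums $S_{t,j}$. A unit that sees an unacceptable sum receives a tiny push, which it then amplifies. Put $\lambda=\varepsilon-1/n$, $h=n^{-6}$, $\alpha=n^{-9}$ and $D=1/(\varepsilon-1)$.

**1. Parameters and states.** Let $\Theta$ be a regular simplex with unit edges and vertices $0,v_1,\dots,v_k$. Then

$$\Big\|\sum_js_jv_j\Big\|^2=\tfrac12\sum_js_j^2+\tfrac12\Big(\sum_js_j\Big)^2\ge\tfrac12\max_js_j^2. \tag{4}$$

Identify the types with points of $[0,1]$ at mutual distance at least $n^{-2}$. A unit of type $u$ has state $(u,w)$ with $w\in[0,1]$. A clock has state $(-D,t/T)$ with $t\in\{0,\dots,T\}$. All second coordinates start at $0$.

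With $c_t=n^{-1}+tn^{-4}$, define labels in $\Theta$ by

$$y(u,w)=\frac{(\lambda w-1)_+}{\lambda-1}\,v_1,\qquad y(-D,t/T)=c_{t+1}v_1 .$$

For large $n$, the Lipschitz constant of $y$ is bounded in terms of $\varepsilon$ alone. The *anchors* are $a_{N,t}=(Nc_t/n)v_1$ for $1\le N\le n$ and $1\le t\le T$. They have norm at most $2/n$ and mutual distance at least $n^{-5}$.

**2. The loss.** Let $\chi$ be a smooth radial function with values in $[0,1]$, equal to $1$ on the ball of radius $h$ and to $0$ outside radius $2h$. It can be chosen with $\|\nabla\chi\|=O(1/h)$ and $\|\nabla^2\chi\|_{\rm op}=O(1/h^2)$, uniformly in $k$. Put $\psi_z=0$ for clocks, and for $z=(u,w)$ put

$$\psi_z(\theta)=\alpha\,\phi(u)\sum_{N=1}^n\chi(\theta-a_{N,t_u})\,\langle v_{j_u},\theta-a_{N,t_u}\rangle .$$

The summands have disjoint supports. So $|\psi_z|\le2\alpha h$, $\|\nabla\psi_z\|=O(\alpha)$ and $\|\nabla^2\psi_z\|_{\rm op}=O(n^{-3})$. Define

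$$\ell(z,\theta)=\frac{\|\theta-y(z)\|^2-2\psi_z(\theta)+\alpha}{1+2\alpha}\in[0,1].$$

For large $n$, its Hessian in $\theta$ lies between $I$ and $3I$. States with different $\psi_z$ are at distance at least $n^{-2}$, while $\psi_z$ and $\nabla\psi_z$ are $O(n^{-9})$. Hence $\ell$ and $\nabla_\theta\ell$ are Lipschitz in both arguments, with constants depending only on $\varepsilon$.

**3. The responses.** Let $F_u$ be the set of points $a_{N,t}+\frac\alpha n\sum_js_jv_j$, with $s_j\ge0$ and $\sum_js_j\le n$, for which $t\ne t_u$ or $s_{j_u}\in C_u$. Put

$$q_u(\theta)=\min\{\mathrm{dist}(\theta,F_u),\ \lambda^{t_u-T}\}.$$

A clock advances from $t$ to $\min\{t+1,T\}$. A unit in state $(u,w)$ moves to $(u,\min\{1,\lambda w+q_u(\theta)\})$.

Since $T\le n$ and $(1-1/n)^{-n}\le4$,

$$\lambda^{t_u-T}\le4\varepsilon^{t_u-T}=4n^{-11}e^{-b_{t_u}}\le4n^{-11}. \tag{5}$$

It follows that $|q_u(\theta)-q_{u'}(\theta')|\le\|\theta-\theta'\|+4n^{-9}|u-u'|$. We check the three kinds of pairs of states.

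- The images of two typed states are within $(\lambda+4n^{-9})\|z-z'\|+\|\theta-\theta'\|$ of each other.
- Distances between clocks do not increase.
- The first coordinates of a clock and a typed state are fixed and differ by some $x\ge D$. Their images are within $x+1\le\varepsilon x$.

In every case the distance is at most $\varepsilon\|z-z'\|+\varepsilon\|\theta-\theta'\|$. Pushing couplings forward gives joint sensitivity for every $p$, so the system is regular.

**4. The trajectory.** Suppose the sample has $N\ge1$ clocks. We show by induction that, for $1\le t\le T$,

$$\theta_t=a_{N,t}+\frac\alpha n\sum_jS_{t,j}v_j . \tag{6}$$

If (6) holds in a round $s\ne t_u$, then $q_u(\theta_s)=0$. So if it holds in all rounds before $t$, each typed unit has been pushed at most once. Such a unit has $w\le\lambda^{t-1-T}\le1/\lambda$ at time $t-1$, and its label is $0$. The mean label of $\widehat d_{t-1}$ is therefore $a_{N,t}$.

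Within distance $h$ of $a_{N,t}$, the gradient of the empirical risk is a positive multiple of $\theta-a_{N,t}-\frac\alpha n\sum_jS_{t,j}v_j$. The point (6) lies in $\Theta$, is within $\alpha<h$ of $a_{N,t}$, and makes this gradient vanish. By strong convexity it is the minimizer.

If $S_u\in C_u$, then also $q_u(\theta_{t_u})=0$, so type $u$ never moves. In case (c), (4) and (5) give

$$\mathrm{dist}(\theta_{t_u},F_u)\ge\min\{n^{-5}-2\alpha,\ n^{-10}e^{-b_{t_u}}/\sqrt2\}\ge\lambda^{t_u-T}.$$

Then $w=\lambda^{s-T}$ at each time $s\in[t_u,T]$, and the final label is $v_1$.

Finally, $\|\theta_T\|\le3/n$, and clock labels have norm at most $2/n$. The stated bounds on the loss follow. ∎

### A.3 Proof of Theorem 3.5

**I)** Take $\delta=1/n$ in Theorem 3.4. Since $kT^2=O(n)$ and $T/\log n\to\infty$, (2) gives $\Lambda_T/n\le\beta+o(1)$. We have $\mathrm{kl}(0\|1-\rho)=\log(1/\rho)>\beta$. So we can choose $\rho'>0$ with

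$$2\rho'<1-\rho-\rho'\qquad\text{and}\qquad\mathrm{kl}(2\rho'\|1-\rho-\rho')>\beta.$$

For large $n$, the event in question forces $\widehat r\le2\rho'$ and $r\ge1-\rho-\rho'$ at $\theta=\theta_T$. This contradicts the conclusion of Theorem 3.4, so the event has probability at most $1/n$.

**II)** Choose $\beta'<\beta$ and $r$ with $4e^{-\beta'}<r<\rho$. Let $b_*=\sqrt{T\log n}$, so that $b_*/\log n\to\infty$ and $b_*=o(T)$. Below, $c>0$ does not depend on $n$.

**1. The code.** Use all slots $(t,j)$ with $b_t\ge b_*$. There are $O(n)$ of them, and their capacities sum to

$$(1+o(1))\,\tfrac12kT^2\log\varepsilon=(1+o(1))\,\beta n.$$

Give each slot mass proportional to its capacity. Its expected number of sampled units is then $(1+o(1))b_t/\beta$, uniformly over slots. Put $n_t=\lfloor b_t/\beta'\rfloor$. By Chernoff's bound, with probability $1-O(ne^{-cb_*})\to1$, every slot $(t,j)$ receives at most $n_t$ sampled units.

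Divide slot $(t,j)$ into $N_t=\lceil n_t/r\rceil$ types of equal mass. This gives $O(n)$ types in total. Draw the messages independently and uniformly from $[0,1]$. For a multiset $A$ of types, let $\phi(A)$ be the sum of their messages. Define

$$C_u=\{\phi(A):\ A\text{ is a multiset of at most }n_{t_u}\text{ types from the slot of }u,\text{ and }u\in A\}.$$

If no slot overflows, every type present in the sample has $S_u\in C_u$.

**2. Absent types are rejected.** The number of multisets of size at most $n_t$ in a slot is

$$\binom{N_t+n_t}{n_t}\le\Big(\frac{N_t}{n_t}\Big)^{n_t}\Big(1+\frac{n_t}{N_t}\Big)^{N_t+n_t}\le\Big(\frac{4N_t}{n_t}\Big)^{n_t}\le e^{(1-c)b_t}.$$

The second inequality uses $(1+x)^{1+1/x}\le4$ for $0<x\le1$. The third uses $\log(4/r)<\beta'$ and holds for large $n$.

Let $u$ be absent from the sample, and let $A\ni u$. Condition on the sample and on all messages except $\phi(u)$. Then $\phi(A)-S_u$ is uniform on an interval of length at least $1$. It has absolute value below $e^{-b_{t_u}}$ with probability at most $2e^{-b_{t_u}}$.

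A union bound over $A$ and $u$ shows that every absent type satisfies Lemma A.1(c), with probability $1-O(ne^{-cb_*})$. By averaging, we can fix messages for which this holds with probability tending to one over the sample alone.

**3. Conclusion.** Intersect these events with the event that the sample has between $1$ and $3\log n$ clocks, and apply Lemma A.1. In the sample, only clocks change and every loss is at most $7/n$.

In each slot, the present types have a share of at most $n_t/N_t\le r$ of the mass. So a population share of at least $(1-r)(1-(\log n)/n)$ changes in round $T$ and has loss at least $1-7/n$. Since $r<\rho$, the claim follows. ∎

### A.4 Proof of Theorem 3.6

We need to couple the responses to all model sequences at once.

**Lemma A.2 (Simultaneous Coupling).** *There are a random seed $\xi$ and a measurable map $\Psi$ such that, for all distributions $\mu,\mu'$ on $\mathcal Z$ and all $s>0$, we have $\Psi(\mu,\xi)\sim\mu$ and*

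$$\Pr\big(\|\Psi(\mu,\xi)-\Psi(\mu',\xi)\|>s\big)\le8\nu\,W_1(\mu,\mu')/s .$$

*Proof.* By scaling and translating, assume $\mathcal Z\subset[0,1)^\nu$. Let $U$ be uniform on $[0,1)^\nu$. Subdivide $-U+[0,2)^\nu$ dyadically, so that cubes of level $j\ge0$ have side $2^{-j}$. Attach independent standard exponential variables $E_Q$ to the cubes. These variables and $U$ form the seed.

Starting at the root, repeatedly pass to the child $Q$ of positive mass that minimizes $E_Q/\mu(Q)$. Given $U$, each cube $Q$ is visited with probability $\mu(Q)$. The visited cubes shrink to a point $\Psi(\mu,\xi)\in\mathcal Z$. For every $j$, this point can be coupled to within $\sqrt\nu\,2^{-j}$ of a draw from $\mu$, so it has law $\mu$.

Suppose the descents for $\mu$ and $\mu'$ are both at $Q$, whose children have masses $p_i$ and $p_i'$. If $p_i,p_i'>0$, both choose child $i$ with probability

$$\Big(\sum_l\max\{p_l/p_i,\ p_l'/p_i'\}\Big)^{-1}\ge\frac{\min\{p_i,p'_i\}}{\sum_l\max\{p_l,p'_l\}}.$$

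They therefore separate with probability at most $\sum_i|p_i-p'_i|/\mu(Q)$. Both reach $Q$ with probability at most $\mu(Q)$. So, given $U$, the first separation occurs at level $j$ with probability at most $\sum_{Q\text{ of level }j}|\mu(Q)-\mu'(Q)|$.

The grid of level $j$ separates two points $z,z'$ with probability at most $2^j\sqrt\nu\|z-z'\|$. By an optimal coupling, the last sum thus has mean at most $2^{j+1}\sqrt\nu\,W_1(\mu,\mu')$. After a first separation at level $j$, the two outputs are within $2^{1-j}\sqrt\nu$ of each other. Summing over the levels with $2^j<2\sqrt\nu/s$ proves the claim. ∎

*Proof of Theorem 3.6.* Give unit $i$ the data $\omega_i=(Z_{i,0},\xi_{i,1},\dots,\xi_{i,T})$, with independent seeds. Realize the process as $Z_{i,t}=\Psi(K(Z_{i,t-1},\theta_t),\xi_{i,t})$. For fixed $a\in\Theta^T$, define $Z_t^a(\omega)$ by the same recursion with $a_t$ in place of $\theta_t$. Let $P$ be the law of $\omega$ and $P_n$ the empirical law of the $\omega_i$.

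Suppose two pairs $(z,\theta)$ and $(z',\theta')$ satisfy $\|z-z'\|+\|\theta-\theta'\|\le\Delta$ with $\Delta>0$, and are updated with the same fresh seed. By Lemma A.2,

$$\Pr(\text{the new states are more than }B\Delta\text{ apart})\le\frac{8\nu\varepsilon}B\le\frac{\delta}{2nT}. \tag{7}$$

Put $\zeta=B^{-2T}$ and $H=kT\log B$. Call a step *large* if its length exceeds $\zeta$. Let $N^a(\omega)$ be the number of large steps of the path $Z^a(\omega)$, and let $p_r(a)=P(N^a\ge r)$.

**1. Discretization.** Let $\mathcal A$ be the $T$-fold product of a $B^{-4T}$-net, so that $\log|\mathcal A|\le5TH$. Let $\bar a\in\mathcal A$ be the rounding of $(\theta_1,\dots,\theta_T)$. Both $\theta_t$ and $\bar a_t$ are chosen before the seeds of round $t$ are used. Hence (7) shows that, with probability at least $1-\delta/2$,

$$\|Z_{i,t}-Z^{\bar a}_t(\omega_i)\|\le B^{-4T}\sum_{j=1}^TB^j\le\zeta/2\qquad\text{for all }i,t.$$

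On this event, a large step of $Z^{\bar a}(\omega_i)$ forces unit $i$ to change in that round. Therefore

$$P_n(N^{\bar a}\ge r)\le\frac{mT}{nr}. \tag{8}$$

By (3), also $W_1(d_T,d_T^{\bar a})\le\zeta/2$. Let $\theta$ range over a $1/B$-net, and write $g^a=\ell(Z_T^a,\theta)$, suppressing $\theta$. On the same event,

$$\Gamma_T\le\max_\theta|(P_n-P)g^{\bar a}|+1/n .$$

**2. Paths with few steps need little precision.** Let $1\le r\le T$ and $\eta=2B^{-2r}$. Take $a,a'\in\mathcal A$ with $\max_t\|a_t-a'_t\|\le\eta$, and put $\Delta_t=\|Z^a_t-Z^{a'}_t\|+\eta$.

By (7), outside an event of $P$-probability $1/n$, we have $\Delta_t\le B\Delta_{t-1}+\eta$ for all $t$. In a round where neither path takes a large step, $\Delta_t\le\Delta_{t-1}+2\zeta\le\Delta_{t-1}+\eta$. If $N^a,N^{a'}<r$, there are at most $2r-2$ other rounds. Then

$$\Delta_T\le(T+1)\,\eta\, B^{2r-2}\le\frac1{Ln}.$$

Consequently,

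$$P(g^a-g^{a'})^2\le p_r(a)+p_r(a')+2/n. \tag{9}$$

**3. Chaining.** Let $r$ range over $1,2,4,\dots,r_*$, where $r_*\le T<2r_*$. Partition $\mathcal A$ into at most $e^{3rH}$ cells by rounding each $a_t$ to a $B^{-2r}$-net. In every cell, fix an element that *minimizes $p_r$*, and let $\pi_r(a)$ be this element for the cell of $a$. By (9),

$$P(g^a-g^{\pi_r(a)})^2\le2p_r(a)+2/n .$$

Set $\pi_{2r_*}(a)=a$ and $g^\circ=\ell(Z_0,\theta)$. Then

$$g^a=g^\circ+h_0^a+\sum_rh_r^a,\qquad h_0^a=g^{\pi_1(a)}-g^\circ,\qquad h_r^a=g^{\pi_{2r}(a)}-g^{\pi_r(a)} .$$

Since $p_{2r}\le p_r$, we have $P(h_r^a)^2\le8p_r(a)+8/n$. A path without large steps moves by at most $T\zeta$, so $P(h_0^a)^2\le p_1(a)+1/n$.

As $a$ and $\theta$ vary, $h_r^a$ ranges over at most $e^{CrH}$ functions bounded by $1$. For $r=r_*$ this uses $T<2r_*$. Likewise, $h_0^a$ ranges over at most $e^{CH}$ functions, and $g^\circ$ over at most $B^{2k}$.

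**4. Concentration.** Apply the inequalities of Hoeffding, Bernstein and Chernoff, respectively, with union bounds over these finite classes. With probability at least $1-\delta/2$, for all $a,\theta,r$,

$$|(P_n-P)g^\circ|\le C\sqrt{\frac{k\log B}n},$$

$$|(P_n-P)h_r^a|\le C\Big(\sqrt{\frac{p_r(a)\,rH}{n}}+\frac{rH}n\Big),$$

$$p_r(a)\le2P_n(N^a\ge r)+\frac{CTH}n,$$

and $h_0^a$ obeys the same bound as $h_1^a$. Taking $a=\bar a$ and using (8) gives

$$|(P_n-P)h_r^{\bar a}|\le C\Big(\frac{\sqrt{mTH}}{n}+\frac{\sqrt{rT}\,H}{n}\Big).$$

There are $O(\log(2T))$ values of $r$, and $\sum_r\sqrt r=O(\sqrt T)$. Summing and substituting $H=kT\log B$ completes the proof. ∎

### A.5 Proof of Theorem 3.7

**1. The code.** Use the rounds $t\le T/2$. If $C$ is large, they satisfy $b_t\ge\frac T4\log\varepsilon$. Put

$$s=\Big\lfloor\frac{T\log\varepsilon}{4\log(n+1)}\Big\rfloor\ge1,\qquad J=\min\big\{ks\lfloor T/2\rfloor,\lfloor n/4\rfloor\big\},\qquad\mu=\Big\lceil\frac{m_0}{2J}\Big\rceil .$$

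Create $J$ *active* types of mass $\mu/n$ each, with at most $s$ in any slot. Their total mass is at most $3/4$. Give the remaining mass of the code to one type with slot $(1,1)$, message $0$ and acceptance set $\mathbb R$.

Within a slot, assign the active types distinct messages from $(n+1)^{-1},\dots,(n+1)^{-s}$. Different vectors of counts in $\{0,\dots,n\}$ then give sums that differ by at least $(n+1)^{-s}\ge e^{-b_t}$. Let $C_u$ consist of the sums of those count vectors whose entry for $u$ is at least $\mu$.

**2. The gap.** Let $X_u$ be the sample count of the active type $u$, and suppose the sample has between $1$ and $3\log n$ clocks. Then $u$ falls under Lemma A.1(b) if $X_u\ge\mu$, and under (c) otherwise. Hence at most $J(\mu-1)+3\log n\le m_0$ sampled units ever change, and

$$R_T-\widehat R_T\ge\frac{Y-14}{n},\qquad Y=\sum_{u\text{ active}}(\mu-X_u)_+ .$$

**3. The size of $Y$.** By enlarging $C$, we may assume that $J$ exceeds any given constant. Each $X_u$ is binomial with mean $\mu\geq 1$, variance in $[\mu/2,\mu]$, and fourth central moment at most $4\mu^2$. By Hölder's inequality,

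$$\mathbb E(\mu-X_u)_+=\tfrac12\mathbb E|X_u-\mu|\ge\frac{(\mu/2)^{3/2}}{2\,(4\mu^2)^{1/2}}\ge\frac{\sqrt\mu}{12}.$$

Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so nonincreasing functions of distinct counts have nonpositive covariance. Thus $\mathrm{Var}\,Y\le J\mu$. By Chebyshev's inequality, $Y\ge J\sqrt\mu/24$ with probability at least $1-576/J$.

With probability at least $0.9$, both this event and the clock event hold, and the gap is at least $J\sqrt\mu/(48n)$. Finally, $J\sqrt\mu\ge\max\{J,\sqrt{Jm_0/2}\}$ and $J\ge c\min\{kT^2/\log n,\ n\}$. ∎

### A.6 Proof of Theorem 4.1

**1. Regularity.** Couple two responses by using the same new coin. If the old outcomes agree, the new scores differ by at most $|w-w'|+2c|\theta-\theta'|$. If they disagree, the new states are within distance $1$, while the old states were at distance at least $2$. This gives joint sensitivity with $\varepsilon=1$ for every $p$. The loss satisfies the remaining conditions with $L=1$ and $\gamma=\kappa=c/2$.

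**2. A maximal inequality.** Let $Y_1,\dots,Y_T$ be i.i.d. with $\mathbb Ee^{Y_t/c}\le1$. In reversed time, the exponentiated partial sums form a nonnegative supermartingale. Hence $\Pr(\max_{0\le s\le T}\sum_{t>s}Y_t\ge y)\le e^{-y/c}$ for $y>0$, and

$$\mathbb E\max_{0\le s\le T}\sum_{t>s}Y_t\le c. \tag{10}$$

For a given unit, sampled or not, let $X_t=c\theta_tx_{t-1}-c\theta_t^2/2$. The model $\theta_t$ is the sample mean of the coins at time $t-1$. So the $X_t$ are i.i.d. over $t$, and $\mathbb E\theta_t^2=1/n$.

**3. The population.** For a unit outside the sample, $x_{t-1}$ is independent of $\theta_t$. Hence

$$\mathbb Ee^{X_t/c}=\mathbb E\big[\cosh(\theta_t)e^{-\theta_t^2/2}\big]\le1.$$

From $w_0=0$ and $w_t\le(w_{t-1}+X_t)_+$ we get $w_T\le\max_s\sum_{t>s}X_t$. By (10), $\mathbb Ew_T\le c$, and so $\mathbb ER_T\ge(1-c)^2\ge1-2c$.

**4. The sample.** For a sampled unit, exchangeability gives $\mathbb E[x_{t-1}\mid\theta_t]=\theta_t$. By Hoeffding's lemma,

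$$\mathbb E[e^{-X_t/c}\mid\theta_t]\le e^{\theta_t^2/2}\,e^{-\theta_t^2+\theta_t^2/2}=1 .$$

Let $v_t=1-w_t$ and $S=\sum_{t\le T}X_t$. From $v_0=1$ and $v_t\le(v_{t-1}-X_t)_+$ we get

$$v_T\le\max_s\sum_{t>s}(-X_t)+(1-S)_+ .$$

The first term has mean at most $c$, by (10). For the second, $M:=\mathbb ES=cT/(2n)\ge2$. Since $|X_t|\le\frac32c|\theta_t|$, we have $\mathrm{Var}\,S\le\frac92cM$. The inequality $(y-a)_+\le y^2/(4a)$ for $a>0$ then gives

$$\mathbb E(1-S)_+\le\frac{\mathrm{Var}\,S}{4(M-1)}\le\frac94c .$$

The quadratic part of the loss is at most $c$, so $\mathbb E\widehat R_T\le c+\frac94c+c\le5c$. Markov's inequality, applied to $\widehat R_T$ and to $1-R_T$, gives the last claim. ∎
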